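# Optimal Lower Bounds for Nonconvex Empirical Risk Minimization in Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes over $N$ independent samples are needed to find a stationary point of a smooth nonconvex empirical risk to within its statistical accuracy, which is about $N^{-1/2}$ in fixed dimension. Adaptive sample size methods need a bounded number of passes, given a Morse condition and a warm start. We prove that in general the answer is $\sqrt N$ passes, up to logarithmic factors, already in dimension 22. More precisely, accuracy $\epsilon\ge\sqrt{\log N/N}$ costs $\Theta(\epsilon^{-3})$ loss evaluations. The lower bound allows randomized algorithms that reuse samples and see derivatives of all orders. It holds for infinitely differentiable losses with bounded noise and a population risk with one critical point. The same construction shows that the $\epsilon^{-4}$ rate of stochastic gradient descent is optimal in dimension 22, and that so is the finite-sum rate $\sqrt N\epsilon^{-2}$, up to a logarithmic factor. Earlier proofs of these rates need a growing dimension. In dimension at most three, by contrast, polylogarithmically many passes always suffice.

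## 1 Introduction

An empirical risk is a proxy for a population risk, so there is little reason to optimize it beyond the error of that approximation. For smooth losses with $p$ parameters and $N$ samples, the two gradients agree uniformly to within roughly $\sqrt{p/N}$ [Mei et al., 2018]. In low dimension, about $\epsilon^{-2}$ samples therefore determine an $\epsilon$-stationary point. The computational question is whether about $\epsilon^{-2}$ evaluations also suffice to find one.

For convex empirical risk minimization (ERM), adaptive sample size methods give positive answers [Daneshmand et al., 2016, Mokhtari et al., 2016]. Mokhtari et al. [2019] extended them to nonconvex losses. If the population risk is strongly Morse and a local minimum for a small subsample is supplied, their scheme tracks that minimum to the full training set in $O(N)$ evaluations. Their motivation was that general finite-sum methods ignore the statistical origin of the problem. Such methods, for example SPIDER [Fang et al., 2018], spend $O(\epsilon^{-3})$ evaluations, or about $N^{3/2}$ at statistical accuracy.

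Existing lower bounds do not decide whether this larger cost is necessary. Arjevani et al. [2020, 2023] proved that $\epsilon^{-3}$ is optimal under mean-squared smoothness, and $\epsilon^{-4}$ without it. Peng et al. [2026] settled finite sums with individually smooth components. These constructions spend a new coordinate on each step of progress, following Carmon et al. [2020]. The $\epsilon^{-3}$ bound thus needs $p\gtrsim1/\epsilon$. At statistical accuracy this gives $N\approx p/\epsilon^2\gtrsim\epsilon^{-3}$, so the bound does not exceed one pass.

The low-dimensional theory has mostly concerned exact oracles [Vavasis, 1993, Bubeck and Mikulincer, 2020, Hollender and Zampetakis, 2023]. Closest to our work are two recent preprints [arXiv:2612.39689, arXiv:2612.42959] on the optimality of the $\epsilon^{-2}$ rate of gradient descent in fixed dimension. The first establishes it for $p\ge7$, and the second uses a recursive construction with rooms, as we do. To our knowledge, no lower bound polynomially larger than $\epsilon^{-2}$ was known for general stochastic algorithms in any fixed dimension.

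In this paper, we show that the cost of descent and the cost of noise multiply, even in dimension 22. We build a risk whose minimizer lies at the end of a hidden path of length $D$. At noise level $\nu$, finding it takes $\Omega(D\nu^2)$ evaluations. All the rates in the abstract follow by rescaling.

Adding noise to a hidden valley is not enough for this. Once the valley lies at depth $H$ below its surroundings, it can be seen with $\nu^2/H^2$ samples, and it becomes cheap to follow. We arrange that, on every time scale, the future of the path is either shallow relative to its surroundings or hard to locate. One change of measure then treats all scales together.

Several ingredients come from earlier work. Hidden paths go back to Aldous [1983], a clock coordinate appears in Zhang [2006], and Bubeck and Mikulincer [2020] use unpredictable paths. Hiding a weak signal in every sample is also the approach of Peng et al. [2026]. Our smoothing uses the double envelope of Lasry and Lions [1986].

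**Outline.** Section 2 gives the model and Section 3 the construction. Section 4 states the results, Section 5 compares them with known bounds, and Section 6 concludes. All proofs are in Section 7.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\nabla^k$ for the $k$-th derivative. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The constants $C_k$ depend only on $k$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Preliminaries

Let $z_1,\dots,z_N$ be independent samples from an unknown distribution. For a loss $\ell$ and $w\in\mathbb R^p$, the population and empirical risks are

$$R(w)=\mathbb E\,\ell(w,z),\qquad R_N(w)=\frac1N\sum_{i=1}^N\ell(w,z_i).$$

An algorithm accesses the data through *calls*. A call $(i,w)$ returns the value and all existing derivatives of $\ell(\cdot,z_i)$ at $w$. The algorithm may be randomized and adaptive, may revisit samples, and may compute without limit between calls. In statements about $R$ we allow $N=\infty$.

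**Assumption 1.** *For all $w$ and $z$, $|\ell(w,z)-R(w)|\le1$ and $\|\nabla\ell(w,z)-\nabla R(w)\|\le1$.*

**Assumption 2.** *For all $z$, the gradient and the Hessian of $\ell(\cdot,z)$ are 1-Lipschitz.*

**Assumption 3.** *The initial gap satisfies $R(0)-\inf R\le1$.*

The first two assumptions imply the tail and smoothness conditions of Mei et al. [2018] and Mokhtari et al. [2019]. Their uniform convergence bound depends only logarithmically on the radius of the domain. For fixed $p$, the statistical accuracy on any ball of polynomial radius is therefore $\tilde O(N^{-1/2})$.

As in those papers, $R$ is *$(\alpha,\beta)$-strongly Morse* if $\|\nabla R(w)\|\le\alpha$ implies that all eigenvalues of $\nabla^2R(w)$ have absolute value at least $\beta$.

## 3 A Multiscale Hard Instance for Nonconvex Problems

We split $\mathbb R^{22}$ into 21 space coordinates and one time coordinate. A point $y$ has components $(x_y,s_y)$, and $e_s$ is the unit time vector.

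**The path.** Put $M_0=1$ and, for $j\ge1$,

$$m_j=\big\lceil4^{(5/4)^j}\big\rceil,\qquad M_j=m_1\cdots m_j,\qquad b_j=A\,2^{-j}M_{j-1}.$$

Then $m_j\ge6$ and $M_j\asymp4^{5(5/4)^j}$. We can therefore fix an absolute constant $A\ge20$ such that $32AM_j\le b_j^2$ for all $j\ge1$. We have

$$M_{j+1}\asymp M_j^{5/4},\qquad b_j\asymp2^{-j}M_j^{4/5},\qquad b_{j+1}\ge3b_j\ge30.\tag{1}$$

The path consists of nested *legs*, generated by Algorithm 1.

> **Algorithm 1** $\mathrm{Leg}(j,x,x')$: a leg of level $j$ from $x$ to $x'$ in $\mathbb R^{21}$
>
> 1. If $j=0$, go to step 6.
> 2. Rest at $x$ for time $20b_j$.
> 3. Draw $\xi_1,\dots,\xi_{m_j}$ independently and uniformly from the centered ball of radius $b_j$. Set $\xi_0=0$.
> 4. (*Core.*) For $i=1,\dots,m_j$, run the child $\mathrm{Leg}(j-1,x+\xi_{i-1},x+\xi_i)$.
> 5. Rest at $x+\xi_{m_j}$ for time $20b_j$.
> 6. (*Exit.*) Move to $x'$ at constant velocity, taking time $24b_{j+1}$.

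We call $\xi_i$ the *offset* of the $i$-th child. Steps 2–5 form the *stay* of a leg, and legs of level 0 are *leaves*.

Fix $J\ge1$ and $1\le m\le m_J$. The *root* is a stay of level $J$ with only $m$ children. It starts at the origin at time 0 and ends at a point $x^*$ at time $S$. Let $\gamma$ be the resulting path, extended by $0$ before time 0 and by $x^*$ after time $S$. It has $M=mM_{J-1}$ leaves. All starting and ending times are deterministic.

**The rooms.** To every real $t\le S$ we attach the set

$$K_t=\big\{(x,s):\ t\le s\le t+d_t,\ \ \|x-\gamma(t)\|\le\min(s-t,a_t)\big\},$$

whose width and lifetime are

$$(a_t,d_t)=\begin{cases}(\infty,\infty)&\text{if }t\le0,\\(16b_j,\ \text{duration of the stay})&\text{if a leg of level }j,\ 1\le j<J,\text{ starts at }t,\\(10,\infty)&\text{if }t=S,\\(10,10)&\text{otherwise.}\end{cases}$$

Consider the function $s-2t$, where $t$ is the latest index of a room containing $(x,s)$. Along the path it decreases as time advances. Elsewhere it decreases backward in time, toward the tip of the current room. Each room lowers the floor around the path, so that the next part of the path is only slightly deeper than its surroundings. We use a differentiable version of this function:

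$$h(y)=\max_{t\le S,\ q\in K_t}\big[t-\|y-q\|^2\big],\qquad g(w)=\min_y\big[h(y)+2\|w-y\|^2\big],\qquad U(w)=s_w-2g(w).\tag{2}$$

**The samples.** Let $\varphi_1$ be the centered quadratic B-spline convolved with an even $C^\infty$ density supported in $(-\frac12,\frac12)$. Put $\varphi(w)=\prod_i\varphi_1(w_i)$, and let $\eta>0$ be a small absolute constant. A sample is an array indexed by the lattice $\eta\mathbb Z^{22}$. The array and its loss are

$$z_u=U(u)+\nu\zeta_u,\qquad f(w,z)=\sum_uz_u\,\varphi\Big(\frac{w-u}\eta\Big),\tag{3}$$

where the $\zeta_u$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each path $\gamma$ thus specifies a data distribution. We write $F$ and $F_N$ for the population and empirical risks of $f$.

## 4 Main Result

We first show that the rooms create no spurious stationary points.

**Proposition 1.** *For every path, $\nabla U$ is 24-Lipschitz and $U(0)-\inf U\le S+\frac14$. The set $\{\|\nabla U\|<\frac15\}$ is the open ball of radius $\frac1{40}$ around $w^*=(x^*,S-\frac18)$. On this ball, $\nabla U(w)=8(w-w^*)$.*

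Next we measure how visible the future of the path is. Let $\kappa$ be the starting time of a leaf. Let $\mathcal G_\kappa$ be generated by the offsets of the legs completed by time $\kappa$. Define $h_\kappa,g_\kappa,U_\kappa$ as in (2), with $t\le\kappa$ in place of $t\le S$. These functions are $\mathcal G_\kappa$-measurable.

**Proposition 2.** *There is an absolute constant $C'\ge1$ with the following property. Put $W_j(\kappa)=\{w:|s_w-\kappa|\le C'M_j\}$ for $j<J$, and $W_J(\kappa)=\mathbb R^{22}$. Then, for every $w$,*

$$\mathbb E\big[(U(w)-U_\kappa(w))^2\mid\mathcal G_\kappa\big]\le C\sum_{j=0}^J\frac{\mathbf 1\{w\in W_j(\kappa)\}}{4^jM_j}.\tag{4}$$

An algorithm with $n$ calls places about $nM_j/M$ of them in $W_j(\kappa)$ for a typical leaf. By (4), it then gains only $O(n/(M\nu^2))$ information about the path beyond that leaf. This leads to the central theorem.

**Theorem 1.** *Let $p\ge22$, $D\ge C$ and $\nu>0$. There is a $C^\infty$ loss $f$ on $\mathbb R^p$ and a family of data distributions with the following properties.*

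1. *Every member has $F(0)-\inf F\le D$. Everywhere, $\|\nabla^kF\|\le C_k$ for $k\ge2$ and $\|\nabla^k(f-F)\|\le C_k\nu$ for $k\ge0$.*
2. *Every member has exactly one critical point $w^*$, and $\|w^*\|\le2D$. If $\|\nabla F(w)\|\le\frac1{10}$, then $\|w-w^*\|\le1$ and $\nabla^2F(w)=8I$.*
3. *For every algorithm making at most $n\le cD\nu^2$ calls, there is a member on which its output $\hat w$ satisfies $\Pr[\|\nabla F(\hat w)\|\le\frac1{10}]\le\frac15$.*
4. *If also $\nu^2\le c\max\{1,N/\log(n+2)\}$, then on that member $\Pr[\|\nabla F_N(\hat w)\|\le\frac1{20}]\le\frac14$.*

### 4.1 The cost of statistical accuracy

**Theorem 2.** *Let $p\ge22$ and $\epsilon\le c$. For every algorithm making at most $c\epsilon^{-3}$ calls, there is an instance satisfying Assumptions 1–3 on which*

$$\Pr[\|\nabla R(\hat w)\|\le\epsilon]\le\tfrac14.$$

*If $N\ge2$ and $\epsilon\ge\sqrt{\log N/N}$, the same bound holds with $R_N$ in place of $R$. The risk $R$ is $(\epsilon,\epsilon)$-strongly Morse and has a single critical point, at distance $O(1/\epsilon)$ from the origin.*

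This is tight up to a constant factor. The empirical risk has gap at most 3 and gradient noise at most 2, so SPIDER, sampling from the training set, succeeds with $O(\epsilon^{-3})$ calls [Fang et al., 2018]. Reaching statistical accuracy therefore costs $N^{3/2}$ calls, up to logarithmic factors, in every fixed dimension $p\ge22$.

**Remark 1.** For an $(\alpha,\alpha)$-strongly Morse risk, the scheme of Mokhtari et al. [2019] starts from a solution for $m_0=\tilde O(\alpha^{-2})$ samples. That point has population gradient at most $\alpha$ with high probability. By Theorem 2, finding it costs $\Omega(\alpha^{-3})$, roughly $m_0^{3/2}$, even without saddle points. In particular, no method has total cost $O(N)$ on this class when $\alpha=o(N^{-1/3})$.

**Remark 2.** These are oracle bounds. A sample in (3) has a long description, and a call reveals only the part near the query. Some such restriction is unavoidable when computation is free, since otherwise $N$ calls would reveal $R_N$.

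### 4.2 Stochastic and finite-sum methods

**Theorem 3.** *Let $p\ge22$. Consider algorithms that, with probability at least $\frac12$, find a point with gradient norm at most $\epsilon$ for every objective in the stated class with initial gap at most $\Delta$.*

*(a) Suppose $\nabla R$ is $L$-Lipschitz and $\|\nabla\ell-\nabla R\|\le\sigma$. If $\epsilon^2\le c\Delta L$, the objective $R$ requires $\Omega(\Delta L\sigma^2\epsilon^{-4})$ calls.*

*(b) Suppose also that every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz. If $\epsilon\le\sigma$ and $\sigma\epsilon\le c\Delta L$, it requires $\Omega(\Delta L\sigma\epsilon^{-3})$ calls.*

*(c) Fix $k\ge1$ and let constants depend on $k$. Suppose the objective is an average of $N$ functions with $L$-Lipschitz $k$-th derivatives. Put*

$$D_0=\Delta L^{1/k}\epsilon^{-(k+1)/k},\qquad N'=\max\{1,N/\log(ND_0)\}.$$

*If $D_0\ge CN^{1/(2k)}$, it requires $\Omega\big(D_0\,(N')^{1-1/(2k)}\big)$ calls.*

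### 4.3 Dimension at most three

Some lower limit on the dimension is necessary. In very low dimension, varying the sample size across spatial scales removes the need for both the Morse condition and the warm start.

**Theorem 4.** *Let $p\le3$ and $\epsilon\le\frac12$, and suppose Assumptions 1–3 hold. There is an algorithm that uses $\tilde O(\epsilon^{-2})$ values and gradients and, with probability at least $\frac34$, outputs $\hat w$ with $\|\nabla R_N(\hat w)\|\le\epsilon$.*

## 5 Complexity Comparison

Table 1 compares Theorem 3 with known upper bounds.

| Class | Upper bound | Lower bound for $p=22$ |
|---|---|---|
| Smooth risk, bounded noise | $O(\epsilon^{-4})$ [Ghadimi and Lan, 2013] | $\Omega(\epsilon^{-4})$ |
| Smooth losses, bounded noise | $O(\epsilon^{-3})$ [Fang et al., 2018] | $\Omega(\epsilon^{-3})$ |
| Finite sum, Lipschitz gradients | $O(\sqrt N\epsilon^{-2})$ [Fang et al., 2018] | $\tilde\Omega(\sqrt N\epsilon^{-2})$ |
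| Finite sum, Lipschitz Hessians | $\tilde O(N^{3/4}\epsilon^{-3/2})$ [Shen et al., 2019] | $\tilde\Omega(N^{3/4}\epsilon^{-3/2})$ |
| Exact oracle, Lipschitz $\nabla^k$ | $O(\epsilon^{-(k+1)/k})$ [Birgin et al., 2017] | $\Omega(\epsilon^{-(k+1)/k})$ |

*Table 1: Calls needed for an $\epsilon$-stationary point when $\Delta=L=\sigma=1$, in the ranges of Theorem 3.*

For the first two rows, the matching bounds of Arjevani et al. [2023] use dimension polynomial in $1/\epsilon$. Their $\epsilon^{-3}$ instance is also only mean-square smooth, whereas each of our losses is smooth. For the third row, Peng et al. [2026] have no logarithmic loss but need a growing dimension. The fourth row may be compared with the $\Omega(N^{1/4}\epsilon^{-3/2})$ bound of Emmenegger et al. [2022]. The last row is the case $N=1$. It is due to Carmon et al. [2020] in growing dimension, and for $k=1$ it is known in a smaller fixed dimension than ours [arXiv:2612.39689].

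## 6 Conclusions

From dimension 22 on, about $\epsilon^{-2}$ samples determine an approximate stationary point, but finding one takes $\Theta(\epsilon^{-3})$ evaluations. Uniform convergence alone therefore cannot make nonconvex ERM solvable in a few passes. In dimension at most three, polylogarithmically many passes suffice. We leave open the dimensions from 4 to 21, as well as domains whose radius stays bounded as $\epsilon\to0$. We have not tried to optimize the constants.

## References

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. In *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

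arXiv:2612.39689. Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint.

arXiv:2612.42959. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint.

E. Birgin, J. Gardenghi, J. Martínez, S. Santos, and Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 2017.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: learning with adaptive sample sizes. In *ICML*, 2016.

N. Emmenegger, R. Kyng, and A. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. In *AISTATS*, 2022.

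C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *COLT*, 2023.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann, and A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. In *NeurIPS*, 2016.

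A. Mokhtari, A. Ozdaglar, and A. Jadbabaie. Efficient nonconvex empirical risk minimization via adaptive sample size methods. In *AISTATS*, 2019.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Z. Shen, P. Zhou, C. Fang, and A. Ribeiro. A stochastic trust region method for non-convex minimization. Preprint, 2019.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

S. Zhang. New upper and lower bounds for randomized and quantum local search. In *STOC*, 2006.

## 7 Supplementary Material

We begin with the geometry of the path. Let $T_j$ be the duration of a full leg of level $j$.

**Lemma 1.**

*(a) $T_j\le32AM_j$, and hence $T_j\le b_j^2$ for $j\ge1$. Also $S\le\min(T_J,52AM)$.*

*(b) The path is $\frac18$-Lipschitz, and $\|\gamma(s)-\gamma(t)\|\le\frac18\min(s-t,a_t)$ for $t\le s\le t+d_t$.*

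*(c) Let $t$ lie in the core of a leg of level $j$ that starts at $t_0$. Then $K_{t_0}$ contains the $b_j$-neighborhood of $K_t$. For the root, this holds for all $t\in[20b_J,S]$.*

*Proof.* (a) We have $T_0=12A$ and $T_j=m_jT_{j-1}+40b_j+24b_{j+1}$. Hence $T_j/M_j\le T_{j-1}/M_{j-1}+19A2^{-j}$. The bound on $S$ follows from $S=mT_{J-1}+40b_J$.

(b) By induction, a stay of level $j$ remains within $2b_j$ of its starting point. Indeed, the stays of its children remain within $b_j+2b_{j-1}\le2b_j$, and their exits are segments in the same ball. An exit of level $j$ has length at most $3b_{j+1}$, so its speed is at most $\frac18$. Both claims follow.

(c) The room $K_t$ has width at most $8b_j$. Its $b_j$-neighborhood thus lies within spatial distance $11b_j$ of $\gamma(t_0)$, at times at least $t_0+19b_j$. This settles the root, whose room is a full cone. For other legs, these times exceed the end of the core by at most $10+b_j\le20b_j$. ∎

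### 7.1 Proof of Proposition 1

Every $K_t$ contains the short cone $\{\|x-\gamma(t)\|\le s-t\le10\}$, and only finitely many rooms with $t>0$ are larger. The set of admissible pairs $(t,q)$ is therefore closed. The maximum in (2) is attained, with maximizers locally bounded in $y$.

The function $h(y)+\|y\|^2$ is a maximum of affine functions with slopes $2q$. So the minimization in (2) is 2-strongly convex, its solution $y=y(w)$ is 2-Lipschitz, and $\nabla g(w)=4(w-y)$. This gives the Lipschitz bound. By optimality of $y$ and Danskin's theorem, $\nabla g(w)$ is a convex combination of the vectors $2(q-y)$ over the maximizers. Thus

$$\nabla U(w)\in\operatorname{conv}\{e_s-4(q-y):(t,q)\text{ attains }h(y)\}.\tag{5}$$

Since $t\le\min(s_q,S)$, we have $g(w)\le h(w)\le\min(S,s_w+\frac14)$, and so $U\ge-S-\frac14$. Since $h(y)\ge-\|y\|^2$, we have $U(0)\le0$. This bounds the gap.

Now fix $w$, let $y=y(w)$, and put $\rho=\|x_y-\gamma(s_y)\|$. The point $(\gamma(s_y),s_y)$ belongs to $K_{\min(s_y,S)}$. Every maximizer therefore satisfies $t-\|y-q\|^2\ge\min(s_y,S)-\rho^2$. Also $t\le\min(s_y,S)+\|y-q\|$. Together these give

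$$\|y-q\|\le\rho+1,\qquad t\ge\min(s_y,S)-\rho^2.\tag{6}$$

For a maximizer, write $\lambda=\|x_y-x_q\|$ and $\mu=s_q-s_y$.

**Case 1: $\rho>1$.** Here $|\mu|\le2\rho$. Let $e=(x_y-\gamma(s_y))/\rho$. We claim that every maximizer satisfies

$$\langle x_y-x_q,e\rangle\ge\tfrac34\lambda,\qquad\mu\le3\lambda.\tag{7}$$

The point $x_q$ is the projection of $x_y$ onto the ball with center $\gamma(t)$ and radius $\min(s_q-t,a_t)$. If $\lambda>0$, then $x_y-x_q$ is a positive multiple of $x_y-\gamma(t)$, and the radius is less than $\|x_y-\gamma(t)\|$. Put $\delta=\|\gamma(t)-\gamma(s_y)\|$. Passing through $\gamma(s_q)$ and using Lemma 1(b),

$$\delta\le\tfrac18\|x_y-\gamma(t)\|+\tfrac18|\mu|\le\tfrac18(\rho+\delta)+\tfrac14\rho.$$

Hence $\delta<\rho/2$. The angle between $x_y-\gamma(t)$ and $e$ is then at most $\pi/6$, which proves the first inequality.

For the second, suppose first that $s_q>t$. Lowering $s_q$ by a small $\vartheta$ shrinks the ball by at most $\vartheta$. So $K_t$ has a point at squared distance at most $(\lambda+\vartheta)^2+(\mu-\vartheta)^2$ from $y$, and maximality forces $\mu\le\lambda$. If instead $s_q=t$, then $x_q=\gamma(t)$. In that case $\lambda\ge\rho-|\mu|/8\ge\frac34\rho$, so $\mu\le2\rho\le3\lambda$.

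Let $v=(-4e,-1)$. By (7), $\langle q-y,v\rangle\ge0$ for all maximizers. By (5), $\langle\nabla U(w),v\rangle\le-1$, and so $\|\nabla U(w)\|\ge1/\sqrt{17}>\frac15$.

**Case 2: $\rho\le1$ and $s_y<S-2$.** By (6), $t<S$ and $s_q-t\le3$. For small $\vartheta>0$, the point $q+9\vartheta e_s$ lies in the short cone of $K_{t+8\vartheta}$, because $\gamma$ moves by at most $\vartheta$ in time $8\vartheta$. Maximality gives $8-18\mu\le0$. By (5), the time derivative of $U$ is at most $1-\frac{16}9=-\frac79$.

**Case 3: $\rho\le1$ and $s_y\ge S-2$.** The path equals $x^*$ from time $S-10$ on. By (6), maximizers have $t\ge S-3$ and $\|x_q-x^*\|\le3$. Define the concave function

$$\omega(q)=\min(S,\ s_q-\|x_q-x^*\|).$$

For $t\ge S-4$, membership $q\in K_t$ implies $t\le\omega(q)$. Conversely, $q\in K_{\omega(q)}$ whenever $\omega(q)\ge S-4$ and $\|x_q-x^*\|\le4$. Each maximizing $q$ is therefore a local maximum of the strictly concave function $\omega-\|y-\cdot\|^2$. It is unique, and $2(q-y)$ is a supergradient of $\omega$ at $q$.

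Such a supergradient has the form $\theta(-e',1)$ with $\theta\in[0,1]$ and $\|e'\|\le1$. Thus $\nabla U(w)=(2\theta e',1-2\theta)$. If $x_q\ne x^*$, then $\|e'\|=1$. If $x_q=x^*$ and $s_q\ne S$, then $\theta\in\{0,1\}$. In both cases $\|\nabla U(w)\|\ge1/\sqrt2$.

The remaining possibility is $q=(x^*,S)$. Then $4(w-y)=2(q-y)$, and so $\nabla U(w)=e_s+8(w-q)=8(w-w^*)$.

We have shown that $\nabla U(w)=8(w-w^*)$ on the open set $\{\|\nabla U\|<\frac15\}$. This set is nonempty because $U$ is bounded below. It lies in the stated ball and is relatively closed there by continuity, so it is the whole ball. ∎

### 7.2 Proof of Proposition 2

Let $V_0$ be the leaf starting at $\kappa$ and let $V_j$ be its ancestor of level $j$, with $V_J$ the root. Partition $[\kappa,\infty)$ into the following left-closed, right-open intervals, ignoring empty ones.

- For $1\le j<J$, $I_j$ is the part of the core of $V_j$ after $V_{j-1}$ ends.
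- $I_J$ consists of all times after $V_{J-1}$ ends.
- For $0\le j<J$, $E_j$ consists of the second rest, if any, and the exit of $V_j$.

**Step 1: the future is unpredictable.** Let $j\ge1$ and let $s$ lie in the closure of $I_j$ or $E_j$. We claim that, given $\mathcal G_\kappa$, the point $\gamma(s)$ has density at most $Cb_j^{-21}$.

Call an offset *fresh* if its leg is not completed by time $\kappa$. Let $x$ be the starting point of $V_j$. During its $i$-th child,

$$\gamma(s)=x+(1-\theta)(\xi_{i-1}+\chi)+\theta\xi_i,$$

where $\theta\in[0,1]$ is deterministic and $\chi$ depends only on offsets of descendants of that child. On $I_j$, both $\xi_{i-1}$ and $\xi_i$ are fresh.

On $E_j$, the point $\gamma(s)$ is a deterministic convex combination of the destinations of $V_j$ and of its last child. Their offsets are fresh, with radii $b_{j+1}$ and $b_j$. After the core of the root, $\gamma(s)=x^*$ is itself a fresh offset of radius $b_J$.

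In every case, some fresh offset of radius at least $b_j$ has coefficient at least $\frac12$. Conditioning on all the other offsets proves the claim.

**Step 2: future rooms have limited influence.** Suppose $U(w)\ne U_\kappa(w)$, and let $y$ attain $g_\kappa(w)$. Since $h\ge h_\kappa$,

$$0<g(w)-g_\kappa(w)\le h(y)-h_\kappa(y).$$

Let $(t,q)$ attain $h(y)$. Then $t>\kappa$, so $t\in I_i\cup E_{i-1}$ for some $i\ge1$. Let $t_0\le\kappa$ be the starting time of $V_i$, and put $d=\|y-q\|$. By Lemma 1, $t-t_0\le T_i\le b_i^2$, and $K_{t_0}$ contains the ball of radius $b_i$ around $q$. If $d\ge b_i$, then

$$h_\kappa(y)\ge t_0-(d-b_i)^2\ge t_0+b_i^2-d^2\ge t-d^2=h(y),$$

a contradiction. Hence $y\in K_{t_0}$ and $t_0\le h_\kappa(y)<h(y)=t-d^2$. It follows that $d^2\le T_i$ and $h(y)-h_\kappa(y)\le T_i$. Moreover,

$$2\|w-y\|^2=g_\kappa(w)-h_\kappa(y)\le\kappa-t_0\le T_i.$$

We conclude that

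$$|U(w)-U_\kappa(w)|\le2T_i,\qquad\|w-q\|\le2\sqrt{T_i}.\tag{8}$$

**Step 3: summing over scales.** Let $H\in\{I_i,E_{i-1}\}$ be the interval containing $t$. Let $a_H$ be the largest width of a room indexed in $H$. Let $s$ be the point of the closure of $H$ nearest to $s_w$, which is deterministic for each $H$. The time $s_q$ is within 10 of $H$. By (8) and Lemma 1(b),

$$|s_w-s|\le2\sqrt{T_i}+10,\qquad\|x_w-\gamma(s)\|\le2a_H+C\sqrt{T_i}.\tag{9}$$

For $H=I_j$ or $H=E_j$, the first inequality forces $w\in W_j(\kappa)$ if $C'$ is large enough. Step 1 bounds the conditional probability of the second. We now use (1) to bound the contribution of each interval to (4).

For $H=I_j$ we have $i=j$ and $a_H+\sqrt{T_j}\le CM_j^{16/25}$. The contribution is at most

$$CM_j^2\big(2^jM_j^{16/25-4/5}\big)^{21}=C\,2^{21j}M_j^{-34/25}.$$

For $H=E_j$ with $j\ge1$ we have $i=j+1$, $a_H=10$ and $T_i\le CM_j^{5/4}$. The contribution is at most

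$$CM_j^{5/2}\big(2^jM_j^{5/8-4/5}\big)^{21}=C\,2^{21j}M_j^{-47/40}.$$

Both exponents are below $-1$, and $M_j$ grows doubly exponentially. So both bounds are at most $C4^{-j}/M_j$. Finally, $E_0$ contributes at most the constant $4T_1^2$. ∎

### 7.3 Proof of Theorem 1

It suffices to take $p=22$, since extra coordinates $w'$ can be added with the known term $4\|w'\|^2$. Consecutive possible values of $M=mM_{J-1}$ have ratio at most 2. We may therefore choose $J$ and $m$ so that $M\ge cD$ and $S+1\le52AM+1\le D$.

**Parts 1 and 2.** The integer translates of $\varphi$ form a nonnegative partition of unity. They reproduce affine functions exactly, and quadratic polynomials up to an additive constant. The value and derivatives of (3) at $w$ involve only the lattice points with $\|u-w\|_\infty<2\eta$. There are at most $4^{22}$ of these, and we call them the *stencil* of $w$.

On the stencil, $U$ differs from its tangent affine function at $w$ by at most $C\eta^2$. Consequently,

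$$|F-U|\le C\eta^2,\qquad\|\nabla F-\nabla U\|\le C\eta,\qquad\|\nabla^kF\|\le C_k\eta^{2-k}\quad(k\ge2).$$

The $k$-th derivative of $f-F$ is at most $C_k\nu\eta^{-k}$. For a small fixed $\eta$, this proves part 1.

Also, for small $\eta$, the bound $\|\nabla F(w)\|\le\frac1{10}$ implies $\|\nabla U(w)\|\le\frac3{20}$. By Proposition 1, $\|w-w^*\|\le\frac3{160}$, so the stencil lies in the ball where $U$ is quadratic. At every such $w$, including $w^*$, we get $\nabla F(w)=8(w-w^*)$ and $\nabla^2F(w)=8I$. Finally, $\|w^*\|\le S+b_J\le2D$.

**Part 3.** Replace each call by *probes*, each of which reads one entry $z_{i,u}$ of one sample. There are at most $n'=4^{22}n$ probes, and we may assume none is repeated. Given $\gamma$, a probe at $u$ then returns $U(u)+\nu\zeta$ with fresh noise. Say that the algorithm *succeeds* if $\|\hat w-w^*\|\le1$. We bound the probability of success when $\gamma$ is random.

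*Choosing a leaf.* Starting times of leaves are at least 1 apart. So each point belongs to $W_j(\kappa)$ for at most $3C'M_j$ of the $M$ leaves. This also holds for $j=J$, since $M\le M_J$. Give $W_j(\kappa)$ the budget

$$B_j=120\,C'\,2^jM_j\,n'/M.$$

In any run, the fraction of leaves for which some $W_j(\kappa)$ receives more than $B_j$ probes is at most $\sum_j2^{-j}/40\le\frac1{20}$. Hence there is a fixed $\kappa$ for which a budget is exceeded with probability at most $\frac1{20}$. Modify the algorithm to abort just before it would exceed a budget for this $\kappa$.

*The truncated experiment.* Let $\mathbb P$ be the law of the modified run. Let $\mathbb Q$ be its law when $\gamma$ is drawn as before but probes return $U_\kappa(u)+\nu\zeta$. Put

$$Z=\frac2{\nu^2}\sum_{\text{probes }u}\big(U(u)-U_\kappa(u)\big)^2.$$

Under $\mathbb Q$, the run is conditionally independent of $\gamma$ given $\mathcal G_\kappa$. Proposition 2 and the budgets give

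$$\mathbb E_{\mathbb Q}Z\le\frac C{\nu^2}\sum_j\frac{B_j}{4^jM_j}\le\frac{Cn}{M\nu^2}.$$

For $n\le cD\nu^2$ with $c$ small, Markov's inequality yields $\mathbb Q[Z>\frac1{800}]\le\frac1{20}$. Moreover, $x^*$ is a fresh offset, so $\mathbb Q[\text{success}]\le b_J^{-21}\le\frac1{20}$.

*Changing the measure.* Let $\psi(x)=\cos(\pi x/2)\mathbf 1_{[-1,1]}(x)$. The Hellinger affinity between the laws of $\zeta$ and $\zeta+\theta$ is

$$1-\tfrac12\|\psi-\psi(\cdot-\theta)\|_{L^2}^2\ge1-\tfrac12\theta^2\|\psi'\|_{L^2}^2\ge1-2\theta^2.$$

So the two laws of one answer have affinity at least one minus the corresponding term of $Z$.

Fix $\gamma$. Interrupt the run just before a probe that would bring the partial sum of $Z$ above $\frac1{800}$. By backward induction on the probes, using $(1-a)(1-b)\ge1-a-b$, the affinity of the remaining transcript is at least one minus the remaining allowance. The two interrupted transcripts thus have affinity at least $1-\frac1{800}$. Their total variation distance is at most $\sqrt{2/800}=\frac1{20}$.

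Apply this to the event "interrupted or successful" and average over $\gamma$:

$$\mathbb P[\text{success}]\le\mathbb Q[Z>\tfrac1{800}]+\mathbb Q[\text{success}]+\tfrac1{20}\le\tfrac3{20}.$$

The original algorithm therefore succeeds with probability at most $\frac15$. The same bound holds for some fixed $\gamma$, and part 2 completes the argument.

**Part 4.** Let $\bar\zeta_u$ be the average noise at $u$ over the $N$ samples. For an absolute constant $C''$, both $|F_N-F|$ and $\|\nabla F_N-\nabla F\|$ are at most $C''\nu\max_u|\bar\zeta_u|$, where the maximum is over the stencil. Call $u$ *bad* if $C''\nu|\bar\zeta_u|>\frac1{20}$.

If $\nu\le1/(20C'')$, no point is bad. In general, Hoeffding's inequality bounds the probability that a given point is bad by $2\exp\big(-N/(800C''^2\nu^2)\big)$. The calls and the output touch at most $4^{22}(n+1)$ lattice points. When a point is first touched, its $N$ noise variables are independent of the run so far.

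By a union bound, under the stated condition on $\nu$, a bad point is touched with probability at most $\frac1{20}$. Outside that event, $\|\nabla F_N(\hat w)\|\le\frac1{20}$ implies $\|\nabla F(\hat w)\|\le\frac1{10}$. The total probability is at most $\frac15+\frac1{20}=\frac14$. ∎

### 7.4 Proofs of Theorems 2 and 3

For $r>0$, set

$$\ell(w,z)=20\epsilon r\,f(w/r,z),\qquad D=\frac\Delta{40\epsilon r}.$$

An $\epsilon$-stationary point for $\ell$ corresponds to a $\frac1{20}$-stationary point for $f$. The gap of $R$ is at most $\Delta/2$, and

$$\|\nabla^kR\|\le20C_k\epsilon r^{1-k}\quad(k\ge2),\qquad\|\nabla^k(\ell-R)\|\le20C_k\nu\epsilon r^{1-k}\quad(k\ge0).$$

Whenever $D\ge C$, Theorem 1 gives the lower bound $c\Delta\nu^2/(\epsilon r)$. In each case below, the hypotheses ensure $D\ge C$.

*Theorem 2.* Take $\Delta=r=1$ and $\nu=c_0/\epsilon$, with $c_0$ a small constant. Assumptions 1–3 hold for small $\epsilon$, and the lower bound is $c\epsilon^{-3}$. If $\|\nabla R\|\le2\epsilon$, then $\nabla^2R=160\epsilon I$, which gives the Morse property. If $\epsilon\ge\sqrt{\log N/N}$, then $n\le N^{3/2}$ and $\nu^2\le c_0^2N/\log N$, so part 4 applies.

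*Theorem 3(a).* Take $\nu=\sigma/(20C_1\epsilon)$ and $r=20C_2\epsilon/L$.

*Theorem 3(b).* Take the same $\nu$ and $r=20C_2(1+\nu)\epsilon/L\asymp\sigma/L$.

*Theorem 3(c).* Take $\nu=c_0\sqrt{N'}$ and $r^k=20C_{k+1}(1+\nu)\epsilon/L$. Then $D\asymp D_0(N')^{-1/(2k)}$, so $D\nu^2$ has the claimed order. Part 4 applies because $n\le ND_0$.

To control the gap of the finite sum itself, reset all noise variables to zero at the bad lattice points. The derivative bounds are preserved. Now $|F_N-F|\le\frac1{20}$ everywhere, so the rescaled gap is at most $\Delta$. The run and the gradient at its output change only if a bad point is touched, and that event was already counted in part 4. Averaging gives a fixed finite sum on which the success probability is at most $\frac14$. ∎

### 7.5 Proof of Theorem 4

We combine multilevel estimation [Heinrich, 2001] with the parallel trap of Hollender and Zampetakis [2023]. Samples are drawn uniformly from the training set. Relative to $R_N$, the noise is at most 2 and the gap is at most 3.

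**Estimation.** Let $G$ be a random function on a box of dimension $d\le3$ with sides at most $\lambda$, where $\lambda\ge1$. Suppose $\nabla G$ is 1-Lipschitz and $|G-\mathbb EG|\le2$. We claim that $\mathbb EG$ can be estimated uniformly within $\theta\le1$, with high probability, from $\tilde O(\lambda^d\theta^{-2})$ evaluations.

Let $\Pi_l$ be multilinear interpolation on nested grids with mesh at most $2^{-l}$ and $O(\lambda^d2^{ld})$ nodes. Then $\|G-\Pi_lG\|_\infty\le C4^{-l}$. Choose $l^*$ with $4^{-l^*}\asymp\theta$ so that this error is at most $\theta/2$.

Estimate the means of $\Pi_0G$ and of $(\Pi_l-\Pi_{l-1})G$, for $1\le l\le l^*$, separately. The term of level $l$ fluctuates by $O(4^{-l})$, and its estimation error is largest at a node. By Hoeffding's inequality, $\tilde O(16^{-l}\theta^{-2})$ samples make that error at most $\theta/(2l^*+2)$. Level $l$ costs $\tilde O(\lambda^d2^{l(d-4)}\theta^{-2})$, which proves the claim.

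**Trapping.** We maintain a box $Q$, a point $w\in Q$ and a number $\epsilon'$ such that

$$R_N(y)+\epsilon'\|y-w\|>R_N(w)\quad\text{for all }y\in\partial Q.\tag{10}$$

The left side then has an interior minimizer over $Q$, at which $\|\nabla R_N\|\le\epsilon'$. Initially $Q=[-13/\epsilon,13/\epsilon]^p$, $w=0$ and $\epsilon'=\epsilon/4$.

Each round shortens the longest side by a third. So after a known number $K=O(\log(1/\epsilon))$ of rounds, all sides are at most 1. In a round, let $\lambda>1$ be the longest side and put $\theta=\epsilon\lambda/(100K)$. Let $H$ be the union of the two cross-sections that trisect this side. Compute an estimate $\hat R$ within $\theta$ of $R_N$ on $H\cup\{w\}$. Since $H$ has dimension at most two, this costs $\tilde O(\lambda^2\theta^{-2})=\tilde O(\epsilon^{-2})$.

Let $w'$ minimize $\hat R(y)+\epsilon'\|y-w\|$ over $H$. If the minimum is at most $\hat R(w)-2\theta$, then $R_N(w')+\epsilon'\|w'-w\|\le R_N(w)$. In that case we replace $w$ by $w'$, which preserves (10) by the triangle inequality. Otherwise we keep $w$. In both cases the resulting point satisfies

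$$R_N(y)+\epsilon'\|y-w\|\ge R_N(w)-4\theta\quad\text{for all }y\in H.$$

The farther cross-section is at distance at least $\lambda/6$ from $w$. Discard the third of $Q$ beyond it and increase $\epsilon'$ by $25\theta/\lambda$. Then (10) holds for the smaller box.

After $K$ rounds, $\epsilon'\le\epsilon/2$. Apply the estimation claim to each component of $\nabla\ell$ on the final box, which is allowed because the Hessians are Lipschitz. This gives $\nabla R_N$ uniformly within $\epsilon/4$ at cost $\tilde O(\epsilon^{-2})$. A minimizer of the estimated gradient norm then has $\|\nabla R_N\|\le\epsilon$. A union bound over the $O(K)$ estimates completes the proof. ∎
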